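# THE ERROR OF THE BEST GROUP SOLUTION IN STOCHASTIC LINEAR PROGRAMS WITH FIXED RECOURSE

Claude

*Autonomous unpublished manuscript*

Birge bounded the value of the stochastic solution from below by solving subproblems on groups of at most $l$ scenarios and keeping the best first period decision. We determine the worst case error of this bound up to absolute constants. We assume equally likely right-hand sides, a bounded first period region, and scenario costs that are finite and vary by at most one on that region. For $n\ge 8$ first period variables and $m$ second period variables, with $m$ above an absolute constant, the worst case error has order $\min\{1,\,m\min(n,m)/l\}$. The upper estimate needs no Lipschitz constant. The matching examples have very large coefficients, but all their group solutions are unique. If the size of the second period is unrestricted, two first period decisions produce any positive nonincreasing sequence of errors.

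*Key words:* Stochastic Programming, Value of the Stochastic Solution, Group Subproblems, Worst Case Analysis.

## 1. Introduction

The value of the stochastic solution (VSS) is the expected saving obtained by solving a recourse problem instead of its expected value approximation. Birge [2] enclosed it between two chains of bounds computed from small groups of scenarios. In the lower chain, each group supplies a first period decision, and the decision with the least expected cost is retained. Sandıkçı, Kong and Schaefer [12] developed group bounds for mixed-integer programs, and multistage versions appear in [9, 10]. Maggioni and Spinelli [11] survey the subject. We have not found in this literature a worst case rate for the best group solution.

More is known about a randomly drawn group. The classical estimates of Shapiro and Nemirovski [13] depend on a Lipschitz constant. Carmon, Livni and Yehudayoff [5] showed that, up to logarithms, $n/\varepsilon+1/\varepsilon^2$ samples give error $\varepsilon$ for bounded 1-Lipschitz convex costs on the unit ball. Feldman [6] showed that without a Lipschitz bound, some optimal solution of a sampled problem can be poor even in two dimensions. Burla and Livni [4] made the poor solution unique, for Lipschitz costs and random samples of size proportional to the dimension.

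These examples do not exclude a good solution from a carefully chosen group. That question was studied for learning problems by Hanneke, Moran, Shlimovich and Yehudayoff [7]. They found the exact error of the best equally weighted group for estimating a scalar mean. They also showed that $n+1$ scenarios suffice for strictly convex costs when the weights may be chosen freely.

We first show by example that Birge's chain can decrease in an arbitrary way when the second period is large. We then give matching bounds in terms of the dimensions of the program, for equally likely scenarios and costs of bounded range. When $m\ge n$, the group size needed for error $\varepsilon$ is of order $nm/\varepsilon$ in the worst case. It is thus governed by the product of the two dimensions.

## 2. The recourse problem and its group subproblems

Let $X=\{x\in\mathbf R^{n_1}: A_1x=b_1,\ x\ge0\}$ and

$$
\phi(x,\xi)=c_1x+\min\{c_2y:\ A_2y=\xi+B_1x,\ y\in\mathbf R^{n_2}_+\}. \tag{1}
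$$

We assume throughout that $X$ is nonempty and bounded, that $\xi$ has equally likely outcomes $\xi^1,\dots,\xi^k$, and that each $\phi_i=\phi(\cdot,\xi^i)$ is finite on $X$. Put

$$
F=\frac1k\sum_{i=1}^k\phi_i,\qquad \mathrm{RP}=\min_XF,\qquad \mathrm{WS}=\frac1k\sum_{i=1}^k\min_X\phi_i .
$$

Let $x_\emptyset$ minimize $\phi(\cdot,\bar\xi)$, where $\bar\xi$ is the mean. As in [2], we set $\mathrm{EEV}=F(x_\emptyset)$, $\mathrm{VSS}=\mathrm{EEV}-\mathrm{RP}$ and $\mathrm{EVPI}=\mathrm{RP}-\mathrm{WS}$.

For a nonempty set $S$ of scenarios, let $x_S$ solve the *group subproblem*

$$
\min_{x\in X}\ \frac1{|S|}\sum_{i\in S}\phi_i(x). \tag{2}
$$

This is the subproblem of [2], with weights normalized as in [12], when $\bar\xi$ has probability zero. The constraints for $\bar\xi$ are redundant by convexity. Define

$$
\mathrm{EGEV}(l)=\min\{F(x_S):\ 0\le|S|\le l\}.
$$

Birge's lower bound on VSS is $\mathrm{EEV}-\mathrm{EGEV}(l)$. Its *error* is

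$$
\mathrm{VSS}-[\mathrm{EEV}-\mathrm{EGEV}(l)]=\mathrm{EGEV}(l)-\mathrm{RP}. \tag{3}
$$

We measure this against the cost range

$$
\Delta=\max_i\Big(\max_X\phi_i-\min_X\phi_i\Big).
$$

The error never exceeds $\Delta$. Adding a constant to any $\phi_i$ changes none of $\Delta$, VSS, EVPI or (3).

Our upper estimate holds however ties in (2) are broken. In our examples all first period solutions are unique, and $\bar\xi$ is not an outcome. Constants in $O(\cdot)$ are absolute unless stated otherwise.

## 3. The relation between the group solutions and the recourse solution

One might expect a group containing nearly all scenarios to give a nearly optimal decision, particularly when there are few first period variables and EVPI is small. These conditions give no such guarantee, even if other weights are prescribed in (2).

**Theorem 3.1.** *Let $k\ge2$, and let $W$ be a finite set of probability vectors in $\mathbf R^k$, each with at least one zero entry. Let $\eta$, $\gamma_0$ and $\gamma_w$ $(w\in W)$ be positive numbers. There is a program with two first period decisions, ranging over $[0,1]^2$, and one random right-hand side entry, such that:*

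*(a) the expected value solution is unique, $\mathrm{VSS}=\gamma_0$, and $\mathrm{EVPI}\le\eta$;*

*(b) for each $w\in W$, the function $\sum_iw_i\phi_i$ has a unique minimizer $x_w$, and $F(x_w)-\mathrm{RP}=\gamma_w$.*

The proof is Example A.1 of Appendix A. In particular, let $\gamma_0\ge\gamma_1\ge\dots\ge\gamma_{k-1}>0$, and assign $\gamma_{|S|}$ to the uniform weights on each nonempty proper subset $S$. Then

$$
\mathrm{VSS}=\gamma_0,\qquad \mathrm{EGEV}(l)-\mathrm{RP}=\gamma_l\quad(1\le l<k).
$$

When the $\gamma_l$ are equal, Birge's bound remains zero until the group contains every scenario. The second period in this example is exponentially large in $k$. We next determine what happens when its size is limited.

## 4. Bounds on the error of the best group solution

We begin with the upper estimate. Suppose that $n_1\le n$, $n_2\le m$ and $\Delta\le1$.

The costs depend on $x$ only through $(c_1x,B_1x)$, and $\xi^1+B_1x$ lies in the range of $A_2$ for every $x\in X$. Passing to this image, we may regard $X$ as a polytope in $\mathbf R^d$, where

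$$
d\le\min(n,m+1). \tag{4}
$$

The case $d=0$ is trivial, so let $d\ge1$. The first lemma uses the fact that only the right-hand side is random. It takes the place of a Lipschitz assumption.

**Lemma 4.1.** *For $0<t\le1$, the set $X$ can be divided into at most $(2^{m+2}/t)^d$ classes, on each of which every $\phi_i$ varies by at most $t$.*

**Proof.** There are at most $2^m$ dual feasible bases in (1). Hence

$$
\phi_i(x)=\max_\nu\,(a_\nu\cdot x+b_{\nu i})\qquad(x\in X), \tag{5}
$$

with at most $2^m$ vectors $a_\nu$, which do not depend on $i$. Put $s_\nu(x)=\max_{x'\in X}a_\nu\cdot(x'-x)\ge0$. Classify the points of $X$ by which of the inequalities

$$
s_\nu(x)\ge jt,\qquad 1\le j\le\lfloor1/t\rfloor+1,
$$

they satisfy. These are $N\le2^{m+1}/t$ affine inequalities in $\mathbf R^d$. They determine at most $\sum_{j\le d}\binom Nj\le(N+1)^d$ classes.

Let $x,x'$ be in one class, and let $\nu$ attain the maximum in (5) at $x$. Then $s_\nu(x)\le\max_X\phi_i-\phi_i(x)\le1$. It follows that $|s_\nu(x)-s_\nu(x')|<t$, and so $\phi_i(x')\ge\phi_i(x)-t$. Exchanging $x$ and $x'$ completes the proof. ∎

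**Lemma 4.2.** *Let $G$ be finite, let $\mathcal H\subset[0,U]^G$, and put $t_j=2^{-j}U$ for $j\ge0$. Suppose that for each $j$ there is a set of at most $e^{H_j}$ vectors that approximates $\mathcal H$ within $t_j/4$ in the maximum norm. Let $S$ contain each element of $G$ independently with probability $p$. Then, with probability at least $3/4$, every $f\in\mathcal H$ satisfies*

$$
\frac p8\sum_Gf_i-\Gamma\ \le\ \sum_Sf_i\ \le\ 8p\sum_Gf_i+\Gamma,
\qquad \Gamma=\sum_{j\ge0}t_j(H_j+j+3). \tag{6}
$$

**Proof.** Given $f$, let $D_j$ be the set on which its $j$th approximation is at least $3t_j/4$. Then $\{f\ge t_j\}\subset D_j\subset\{f\ge t_j/2\}$. Summing geometric series gives

$$
f\le\sum_jt_j\mathbf 1_{D_j}\le4f. \tag{7}
$$

For a fixed set $D$, we have $\mathbf Ee^{-|S\cap D|}\le e^{-p|D|/2}$ and $\mathbf Ee^{|S\cap D|}\le e^{2p|D|}$. Therefore

$$
p|D|/2-u\le|S\cap D|\le2p|D|+u
$$

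except with probability at most $2e^{-u}$. Apply this with $u=H_j+j+3$ to each of the at most $e^{H_j}$ possible sets $D_j$. The total exceptional probability is at most $2\sum_je^{-j-3}<1/4$. Multiplying by $t_j$, summing, and using (7) gives (6). ∎

Following Carmon, Livni and Yehudayoff [5], we split each cost into a linear part and a nonnegative remainder. One set of scenarios will represent the remainders. A second set will be thinned to correct the linear part.

**Lemma 4.3.** *There is an absolute constant $C_1$ such that, for every $l\ge1$, some nonempty group of at most $l$ scenarios has $F(x)-\mathrm{RP}\le C_1dm/l$ at all of its optimal solutions $x$.*

**Proof.** We may assume $l<k$. Put $\varepsilon=C_1dm/l$. Let $x^*$ minimize $F$, and write

$$
r_i(x)=\phi_i(x)-\phi_i(x^*),\qquad R(x)=F(x)-\mathrm{RP},\qquad K=\{x\in X:R(x)\le\varepsilon\}.
$$

Then $|r_i|\le1$. By optimality, the functions (5) have subgradients $g_i$ at $x^*$ whose mean $\bar g$ satisfies $\bar g\cdot(x-x^*)\ge0$ on $X$. The functions $L_i(x)=(g_i-\bar g)\cdot(x-x^*)$ therefore satisfy

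$$
L_i\le r_i\le1,\qquad\sum_{i=1}^kL_i=0\qquad\text{on }X. \tag{8}
$$

*Removing steep scenarios.* Let $x^\circ$ be the centroid of $K$ in its affine hull. By Minkowski's centroid inequality [3], for each $x\in K$ there is $x'\in K$ with $x+dx'=(d+1)x^\circ$.

Let $I=\{i:L_i(x^\circ)<-145\}$, and let $G$ be its complement. The numbers $r_i(x^\circ)-L_i(x^\circ)$ are nonnegative, have sum at most $k\varepsilon$, and exceed 144 on $I$. Hence

$$
|I|\le k\varepsilon/144. \tag{9}
$$

For $i\in G$ and $x\in K$,

$$
L_i(x)=(d+1)L_i(x^\circ)-dL_i(x')\ge-291d.
$$

*Sampling.* Let $\mathcal H$ consist of the vectors $L^+(x)$, $L^-(x)$ and $r(x)-L(x)$ for $x\in K$, restricted to $G$. Here $L^\pm$ are the positive and negative parts. We may take $U=300d$ in Lemma 4.2.

The vectors $L(x)$ lie in a ball of radius $U$ in a normed space of dimension at most $d$. The usual volume estimate approximates them within $t_j/8$ by at most $(1+16\cdot2^j)^d$ vectors. If $t_j\ge8$, every $r(x)$ is within $t_j/8$ of zero. If $t_j<8$, Lemma 4.1 gives this accuracy with at most $(2^{m+5}/t_j)^d$ vectors. Thus, by (4),

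$$
\Gamma\le O(d)\sum_{j\ge0}t_j(j+1)+d\sum_{t_j<8}t_j\ln\frac{2^{m+5}}{t_j}=O(d^2+dm)=O(dm). \tag{10}
$$

This estimate does not depend on $C_1$.

Put $p=l/(264k)$. Independently assign each element of $G$ to $S_1$ with probability $p$, to $S_2$ with probability $65p$, and otherwise to neither. By Markov's inequality, $|S_1|+|S_2|\le l$ with probability at least $3/4$. We can therefore fix an outcome for which this holds and (6) holds for both sets, with $65p$ in place of $p$ for $S_2$.

*Correcting the linear part.* For $w\in[0,1]^{S_2}$ and $x\in K$, put

$$
\Phi(w,x)=\sum_{S_1}L_i(x)+\sum_{S_2}w_iL_i(x)-\frac p8\sum_GL_i(x).
$$

For a given $x$, choose $w_i=1$ when $L_i(x)>0$ and $w_i=0$ otherwise. By (6) and (8),

$$
\begin{aligned}
\Phi(w,x)&\ge-8p\sum_GL_i^-+\frac{65p}8\sum_GL_i^+-\frac p8\sum_GL_i^+-2\Gamma\\
&=8p\sum_GL_i-2\Gamma\ \ge\ -8p|I|-2\Gamma .
\end{aligned}
$$

The function $\Phi$ is affine in each argument, and both domains are compact and convex. By the minimax theorem, a single $w$ satisfies the last bound for all $x\in K$.

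Now $\Phi$ depends on $w$ only through the $d$-vector $\sum_{S_2}w_i(g_i-\bar g)$. Replace $w$ by a vertex of the section of the cube on which this vector is fixed. At most $d$ of its entries are then fractional. Set $S=S_1\cup\{i\in S_2:w_i=1\}$. For $x\in K$,

$$
\begin{aligned}
\sum_Sr_i&\ge\sum_{S_1}r_i+\sum_{S_2}w_ir_i-d\\
&\ge\sum_{S_1}(r_i-L_i)+\Phi(w,x)+\frac p8\sum_GL_i-d\\
&\ge\frac p8\sum_Gr_i-8p|I|-3\Gamma-d\\
&\ge\frac{pk}8R(x)-9p|I|-3\Gamma-d .
\end{aligned}
$$

When $R(x)=\varepsilon$, this is at least $pk\varepsilon/16-3\Gamma-d$ by (9). By (10), it is positive if $C_1$ is large enough.

Suppose that a minimizer of $\sum_Sr_i$ had $R\ge\varepsilon$. The segment joining it to $x^*$ would contain a point with $R=\varepsilon$ and, by convexity, $\sum_Sr_i\le0$. This is a contradiction. If $S$ is empty, the same argument shows that $R<\varepsilon$ throughout $X$, and any singleton can be used. ∎

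We turn to the lower estimate. The next lemma is proved in Example A.2. Its number of scenarios is the product of two parameters, while its number of second period variables is proportional to their sum.

**Lemma 4.4.** *Let $J\ge1$, $h\ge2$ and $0<\eta<1$. There is a program with first period region $[0,1]^{3J}$, $O(J+h)$ second period variables and $k=Jh$ scenarios, in which $0\le\phi_i\le1$ and $\mathrm{RP}\le\eta/3$. Every $x_S$, including $x_\emptyset$, is unique, and*

$$
F(x_S)\ge1-\frac{2\eta}3-\frac{|S|}k. \tag{11}
$$

*Moreover, with $Q_i=\phi_i-c_1x$, the point $x_S$ is the unique minimizer of $tc_1x+\sum_SQ_i(x)$ for every $0<t\le k$.*

In this program $\mathrm{VSS}\ge1-\eta$, whereas Birge's lower bound is at most $\eta+l/(Jh)$.

To treat larger groups, we make these scenarios rare. One further variable penalizes any group in which they are overrepresented.

**Lemma 4.5.** *For $J\ge1$, $h\ge2$ and $l\ge1$, there is a program with $n_1=6J+2$, $n_2=O(J+h)$, $\Delta\le1$ and unique solutions $x_S$, for which*

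$$
\mathrm{EGEV}(l)-\mathrm{RP}\ge\frac1{56}\min\Big\{1,\frac{Jh}l\Big\}.
$$

**Proof.** Start from Lemma 4.4 with $\eta=1/4$. Call its objective $F_0$, and put $k_0=Jh$ and $N=\max\{3,\lceil6l/k_0\rceil\}$. Choose $a\in[2/N,3/N]$ different from every fraction with denominator at most $Nk_0$.

Introduce a first period variable $z\in[0,1]$, and use the first period cost $c_1x/N+az$. Give the original scenarios the recourse costs $Q_i(x)+1-z$. Add $(N-1)k_0$ scenarios with recourse cost zero. Step 5 of Example A.2 puts this program in the form (1), with $n_2=O(J+h)$ and zero recourse cost at the mean. Including slacks, $n_1=6J+2$. The expected cost is

$$
\frac{F_0(x)+1}N+\Big(a-\frac1N\Big)z .
$$

Let $S$ be a nonempty group, and let $S_0$ be its set of original scenarios. The subproblem separates in $x$ and $z$. Its $x$-solution is $x_{S_0}$, by Lemma 4.4 with $t=|S|/N$. The coefficient of $z$ is $a-|S_0|/|S|$, which is nonzero. The solution is therefore unique.

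Now let $|S|\le l$. If $|S_0|\le k_0/2$, then (11) gives a loss of at least $1/(4N)$ from $x$. If $|S_0|>k_0/2$, then $|S_0|/|S|>k_0/(2l)\ge a$. In that case $z=1$, at a loss of $a-1/N\ge1/N$. The expected value solution is $(x_\emptyset,0)$, and it loses at least $3/(4N)$.

All costs lie in $[0,2]$. Halving them gives $\Delta\le1$ and an error of at least $1/(8N)$. Finally, $N\le7\max\{1,l/k_0\}$. ∎

Let $e(n,m,l)$ be the supremum of the error (3) over the programs of Section 2 with $n_1\le n$, $n_2\le m$ and $\Delta\le1$. The number of scenarios, the coefficients and the choice among optimal solutions are unrestricted.

**Theorem 4.6.** *There are absolute positive constants $c$, $C$ and $m_0$ such that, for all $n\ge8$, $m\ge m_0$ and $l\ge1$,*

$$
c\min\Big\{1,\frac{m\min(n,m)}l\Big\}\ \le\ e(n,m,l)\ \le\ \min\Big\{1,\frac{Cm\min(n,m)}l\Big\}.
$$

*The lower estimate holds already for programs in which every $x_S$ is unique.*

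**Proof.** The upper estimate follows from Lemma 4.3 and (4). For the lower estimate, write the size bound of Lemma 4.5 as $n_2\le C_2(J+h)$. Take $m_0=4C_2$, $h=\lfloor m/(2C_2)\rfloor$ and $J=\min\{h,\lfloor(n-2)/6\rfloor\}$. Then $n_1\le n$ and $n_2\le m$, and $Jh$ is at least a constant multiple of $m\min(n,m)$. ∎

The upper estimate holds for all $n,m\ge1$. By scaling, every program of Section 2 therefore satisfies

$$
\mathrm{EEV}-\mathrm{EGEV}(l)\ \le\ \mathrm{VSS}\ \le\ \mathrm{EEV}-\mathrm{EGEV}(l)+C\Delta\,\frac{n_2\min(n_1,n_2)}l. \tag{12}
$$

Its proof does not require distinct outcomes. It thus also covers unequal rational probabilities, if outcomes are listed repeatedly and a group may contain several copies.

## 5. Summary

For equally likely scenarios and bounded costs, Birge's lower bound on VSS extends to the two-sided estimate (12). In terms of $\Delta$, the dimensions and the group size, its error term cannot be improved beyond a constant factor in the range of Theorem 4.6, apart from the trivial cap $\Delta$. Without a limit on the second period, any positive nonincreasing sequence of errors occurs with two first period decisions.

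The lower estimate concerns dimensions and not encoding length, since Example A.2 has coefficients that are doubly exponential in $h$. Better estimates may hold for well scaled programs. The upper estimate proves that a good group exists, but its proof uses the recourse solution and gives no cheaper way to find that group.

## Appendix A

Both examples place a penalty at points associated with the omitted scenarios, as in Feldman [6]. A small additional cost identifies the group and directs its solution to the corresponding point. Burla and Livni [4] used this second idea in a dimension proportional to the sample size. Here a single number identifies the group, or its part in one block. In Example A.2 that number is decoded by a linear program with $O(h)$ variables.

### Example A.1. Proof of Theorem 3.1

Adjoin the uniform vector to $W$. Choose $a\in[0,1]^k$ so that the numbers $a\cdot w$ are distinct on this enlarged set. Number its elements $w^1,\dots,w^N$ in increasing order of $\alpha_j=a\cdot w^j$. For $0\le j\le N$, put

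$$
P_j=(u_j,v_j)=(3^{j-N},3^{-j}),\qquad
\beta_j(u,v)=\max\{0,\,3-u/u_j-v/v_j\}.
$$

Then $\beta_j(P_j)=1$, and $\beta_j$ vanishes at the other listed points.

Choose numbers $q_1,\dots,q_N$ with

$$
\frac{q_{j+1}-q_j}{u_{j+1}-u_j}=\frac{\alpha_j+\alpha_{j+1}}2 .
$$

The sequence $q_s-\alpha_ju_s$ has its unique minimum at $s=j$. For $x=(u,v)$, let

$$
q(x)=\min_\lambda\Big\{\sum_{s=1}^N\lambda_sq_s+2\Big\|x-\sum_{s=1}^N\lambda_sP_s\Big\|_1\Big\},
$$

where $\lambda$ ranges over probability vectors. Since $|\alpha_j|<2$, the unique minimizer of $q(x)-\alpha_ju$ is $P_j$.

For positive constants $\delta$ and $\kappa_j$, define

$$
f_i(x)=\delta\,(q(x)-a_iu)+\kappa_0\beta_0(x)+\sum_{j:\,w_i^j=0}\kappa_j\beta_j(x).
$$

Then $\sum_iw_i^jf_i$ equals $\delta(q-\alpha_ju)$ plus nonnegative terms that vanish at $P_j$. Its unique minimizer is $P_j$.

At the point belonging to the uniform vector, every $\beta$ term in every $f_i$ vanishes. Hence $\mathrm{EVPI}\le\eta$ for small $\delta$, whatever the $\kappa_j$. At each other $P_j$, the excess expected cost is $\kappa_jz_j+\delta d_j$. Here $z_0=1$, $z_j>0$ is the fraction of zero entries of $w^j$, and $d_j$ depends on neither $\delta$ nor the $\kappa$'s. For small $\delta$, we can thus choose positive $\kappa_j$ that give exactly the prescribed excesses, with $\gamma_0$ at $P_0$.

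Finally, put $f_0(x)=\|x-P_0\|_1$. Choose distinct scalars $\xi^1,\dots,\xi^k$ whose mean $\xi^0$ is not among them, and let

$$
\phi(x,\xi)=\max_{0\le i\le k}\big\{f_i(x)+\Lambda\,(2\xi^i\xi-(\xi^i)^2)\big\}.
$$

For large $\Lambda$, we have $\phi(x,\xi^i)=f_i(x)+\Lambda(\xi^i)^2$ on the square for $0\le i\le k$. In particular, $P_0$ is the unique expected value solution. The function $\phi$ is finite, convex and polyhedral in $(x,\xi)$. It therefore has the form (1), with one equation copying $\xi$ into a second period variable. ∎

### Example A.2. Proof of Lemma 4.4

Steps 1 to 3 construct one block, with three variables $(u,v,\theta)$ and $h$ scenarios. Step 1 is a multiplicative analogue of the folding construction of Ben-Tal and Nemirovski [1]. Step 3 uses a deformed cube of the kind introduced by Klee and Minty [8].

**Step 1. The penalties.** Put $\tau=\eta/6$, $\rho=\lceil h/\tau^2\rceil$, $M=\rho+1$ and $M_i=M^{2^{h-i}}$ for $0\le i\le h$. Starting from $(u_0,v_0)=(u,v)$, consider

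$$
u_i=u_{i-1}+v_{i-1},\qquad v_i=M_i\min(u_{i-1},v_{i-1}),\qquad 1\le i\le h. \tag{A.1}
$$

For $1\le a\le h$, let $\omega_a(u,v)$ be the value of $u_h+v_h$ when the rule for $v_a$ is replaced by $v_a=M_av_{a-1}$. Each step is concave and nondecreasing, so $\omega_a$ is concave. Thus

$$
\beta_a=\max\{0,1-\omega_a\}
$$

is convex. It takes values in $[0,1]$ on the unit square, and $\beta_a(0,0)=1$.

For $T\subset\{1,\dots,h\}$, construct a trajectory backwards from $u_h=v_h=\tau$ by

$$
(u_{i-1},v_{i-1})=
\begin{cases}
(v_i/M_i,\ u_i-v_i/M_i),&i\in T,\\
(u_i-v_i/M_i,\ v_i/M_i),&i\notin T.
\end{cases} \tag{A.2}
$$

Suppose that $u_i,v_i$ are positive and both of their ratios are at most $M_i/M$, as is true for $i=h$. Then

$$
\rho\le\frac{u_i-v_i/M_i}{v_i/M_i}\le\frac{M_i^2}M=\frac{M_{i-1}}M .
$$

By induction the trajectory is positive and satisfies (A.1). At each level below $h$, its larger coordinate is at least $\rho$ times its smaller one. Its initial point $P_T$ lies in $(0,\tau)^2$. We claim that

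$$
\beta_a(P_T)=0\quad(a\in T),\qquad \beta_a(P_T)=1-\eta/3\quad(a\notin T). \tag{A.3}
$$

If $a\notin T$, then $v_{a-1}$ is the smaller coordinate. The modified rule changes nothing, and $\omega_a=2\tau$.

If $a\in T$, the modified rule multiplies $u_av_a$ by at least $\rho$. Each later step $i$ multiplies the product of the coordinates by at least $M_i$. On the unmodified trajectory it multiplies that product by at most $M_i(1+1/\rho)$. The modified final product is therefore at least

$$
\rho(1+1/\rho)^{-h}\tau^2\ge\rho\tau^2/e\ge1/4 .
$$

Hence $\omega_a\ge1$, which proves (A.3).

**Step 2. Recovering a group from one number.** For nonempty $T$, put

$$
\alpha=\alpha_T=\frac{\sum_{i\in T}i\,10^{-i}}{\sum_{i\in T}10^{-i}}\in[1,h].
$$

Let $\chi_i$ be the indicator of $i\in T$, and let $f=\min T$. Then $0\le\alpha-f\le\sum_{j\ge1}j10^{-j}<1/8$. Define

$$
E_i=\sum_{j<i}10^{i-j}\chi_j(\alpha-j)-\frac12\Big(i-\alpha-\frac18\Big),\qquad E_i'=\alpha-i-\frac12 .
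$$

For $i\le f$, the sum vanishes and $E_i\ge1/16$. For $i>f$, we have $i-\alpha>7/8$, and by the definition of $\alpha$ the sum equals

$$
\sum_{j\ge i}10^{i-j}\chi_j(j-\alpha).
$$

If $i\in T$, this is at least $i-\alpha$, so $E_i\ge1/16$. If $i\notin T$, it is at most $(i-\alpha)/9+1/8$, so $E_i\le-1/16$. Also, $E_i'\ge1/2$ for $i<f$, and $E_i'\le-3/8$ for $i\ge f$. Consequently $\chi_i=\mathbf 1[E_i>0]-\mathbf 1[E'_i>0]$, and

$$
\begin{aligned}
\chi_i&=(32E_i+1)^+-(32E_i)^+-(32E_i'+1)^++(32E_i')^+,\\
\chi_i(\alpha-i)&=\big(\alpha-i+h(2\chi_i-1)\big)^+-h\chi_i .
\end{aligned}
$$

List these five positive parts in the order displayed, for $i=1,\dots,h$. We obtain a recursion

$$
y_r=\zeta_r^+,\qquad\zeta_r=\lambda_r\alpha+\mu_r+\sum_{s<r}W_{rs}y_s,\qquad1\le r\le5h, \tag{A.4}
$$

whose coefficients do not depend on $T$. At $\alpha=\alpha_T$, no $\zeta_r$ is zero, and $\zeta_{5i}>0$ exactly when $i\in T$.

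**Step 3. Directing the solution.** Define

$$
\sigma_s(\pi)=e_s+\sum_{r>s}W_{rs}\pi_r-\pi_s,\qquad
\Pi=\{\pi\in\mathbf R^{5h}:\pi\ge0,\ \sigma(\pi)\ge0\}.
$$

Choose $e_{5h},\dots,e_1$ in turn so that $e_s+\sum_{r>s}W_{rs}\pi_r>0$ whenever the constraints of index greater than $s$ hold. This is possible because those constraints bound the variables involved. Multiplying all $e_s$ by a small positive number, we may also assume that $|\lambda\cdot\pi|\le1/2$ on $\Pi$.

Substitution from (A.4) gives

$$
(\alpha\lambda+\mu)\cdot\pi=\sum_se_sy_s-\sum_s\pi_s(y_s-\zeta_s)-\sum_s\sigma_s(\pi)y_s .
$$

The last two sums are nonnegative on $\Pi$. At $\alpha_T$, they vanish exactly when $\pi_s=0$ for $\zeta_s<0$ and $\sigma_s=0$ for $\zeta_s>0$. Back substitution shows that these equations determine one point $\pi^T\in\Pi$. It is the unique maximizer of $(\alpha_T\lambda+\mu)\cdot\pi$ on $\Pi$. At this point exactly one of $\pi_s,\sigma_s$ vanishes for each $s$.

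Let $Z$ be the set of $(\pi,u',v')$ with $\pi\in\Pi$, $u'_h=v'_h=\tau$, and, for $1\le i\le h$,

$$
u'_i=u'_{i-1}+v'_{i-1},\qquad
|v'_i-M_iu'_{i-1}|\le\Lambda\sigma_{5i}(\pi),\qquad
|v'_i-M_iv'_{i-1}|\le\Lambda\pi_{5i}.
$$

For $\pi=\pi^T$, these constraints force the trajectory (A.2). Take $\Lambda$ large enough that this trajectory is feasible for every nonempty $T$. Define the convex polyhedral function

$$
q(u,v,\theta)=\min_Z\Big\{-\mu\cdot\pi+(h+1)\big|\theta-\tfrac12-\lambda\cdot\pi\big|+|u-u_0'|+|v-v_0'|\Big\}.
$$

Writing $D=\theta-\frac12-\lambda\cdot\pi$, we have

$$
q-\alpha_T\theta=-\frac{\alpha_T}2+\min_Z\Big\{-(\alpha_T\lambda+\mu)\cdot\pi+\big[(h+1)|D|-\alpha_TD\big]+|u-u'_0|+|v-v'_0|\Big\}.
$$

The bracketed term is at least $|D|$. The unique minimizer of $q-\alpha_T\theta$ is therefore

$$
x^T=\big(P_T,\ \tfrac12+\lambda\cdot\pi^T\big)\in[0,1]^3 .
$$

**Step 4. The scenario costs.** Let $g_i$ be $10^{-i}(q-i\theta)$ plus a constant that makes it nonnegative on the cube. Choose $\delta>0$ with $\delta g_i\le\eta/6$ there for all $i$, and put

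$$
\psi_i=(1-\eta/3)\beta_i+\delta g_i .
$$

For nonempty $T$, the sum $\sum_Tg_i$ is a positive multiple of $q-\alpha_T\theta$ plus a constant. By (A.3), the nonnegative function $\sum_T\beta_i$ vanishes at $x^T$. Thus $x^T$ is the unique minimizer of $\sum_T\psi_i$. With $x^\emptyset=0$, we have

$$
0\le\psi_i\le1-\frac\eta6,\qquad
\psi_i(x^T)\le\frac\eta6\ \ (i\in T),\qquad
\psi_i(x^T)\ge1-\frac{2\eta}3\ \ (i\notin T). \tag{A.5}
$$

Take $J$ blocks of variables. Scenario $(j,i)$ has recourse cost $\psi_i$ evaluated at block $j$. Let $c_1x$ be $\gamma$ times the sum of the $3J$ coordinates, where $0<3J\gamma\le\eta/6$.

A convex polyhedral function with a unique minimizer on a polytope grows at least linearly away from it. A sufficiently small linear perturbation therefore leaves that minimizer unchanged. There are finitely many groups, so for small $\gamma$ the following holds for all $S$ and all $0<t\le Jh$. The unique minimizer of $tc_1x+\sum_SQ_i$ has $j$th block $x^{T_j}$, where $T_j=\{i:(j,i)\in S\}$. If $T_j$ is empty, the first period cost alone forces that block to zero.

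Now (A.5) gives $0\le\phi_i\le1$ and (11). Taking all scenarios gives $\mathrm{RP}\le\eta/3$. It remains to obtain the form (1) with zero recourse cost at the mean, so that the expected value solution is indeed $0$.

**Step 5. The fixed recourse form.** Every scenario cost is the minimum of one of $h$ affine objectives, subject to a subset of a common list of $O(J+h)$ inequalities in $O(h)$ auxiliary variables. The list consists of:

- for each $j$, equations copying block $j$ into $(u,v,\theta)$, used only by the scenarios of that block;
- the relations $u_i=u_{i-1}+v_{i-1}$, $v_i\le M_iv_{i-1}$ and $v_i\le M_iu_{i-1}$, the last being omitted by scenarios $(j,i)$;
- the inequalities $\beta\ge0$ and $\beta\ge1-u_h-v_h$;
- the constraints of $Z$, and linear inequalities for the absolute values in $q$.

By monotonicity, the least feasible $\beta$ in scenario $(j,i)$ is $\beta_i$. For Lemma 4.5, add $1-z$ to each objective. The additional scenarios of that lemma use the objective zero and none of the inequalities.

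Introduce a variable $t$, and minimize it subject to $t\ge0$, all listed inequalities, and one row $t\ge{}$(objective) for each objective. In each scenario, relax the right-hand side of every unused row by a constant $\Lambda'$.

The original scenario problems have optimal solutions in one bounded convex set as $x$ ranges over $X$, since basic solutions are affine in $x$. For large $\Lambda'$, the relaxed rows hold at these solutions. Each scenario cost is therefore unchanged.

At the mean right-hand side, the average of these solutions satisfies the listed inequalities. Each objective row is unused in some scenario, so at the mean it is relaxed by at least $\Lambda'/k$. For large $\Lambda'$, the value $t=0$ is then feasible, and the recourse cost at the mean is zero.

Add a redundant row $t\ge-\kappa$, where $\kappa$ takes distinct positive values in the scenarios, none equal to its mean. The outcomes are now distinct from one another and from $\bar\xi$. Splitting free variables and adding slacks gives (1) with $n_2=O(J+h)$. ∎
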